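# Limits of Local Search and Worst-Case Evaluation for Robust Flows with Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the worst case of a robust flow with losses can be evaluated. In the model of Goerigk and Ndiaye, up to $K$ of the $n$ nodes become bad. We assume that a bad node keeps at least a fraction $\theta\in(0,1)$ of its usual outflow. A scenario has error $\Delta$ if its flow value is $\theta^{-\Delta}$ times the worst-case value, so error at most $K$ is trivial.

We first determine the limits of a local search that exchanges $r$ bad nodes at a time. With arc capacities, the largest possible error of a local optimum is exactly $K-r$. Without capacities, it is $\Theta(K/\sqrt r)$ for $r\le K/4$. The upper bound gives a polynomial-time algorithm with additive error $\varepsilon K$, for every fixed $\varepsilon>0$, for shortest-path interdiction with $K$ delays of size at most one.

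We then consider arbitrary algorithms. For fixed $\theta$, error $\Delta\ge1$ can be reached in time $2^{O((K/\Delta)\log^3 n)}$, also with capacities. Under the Exponential Time Hypothesis, this exponent is optimal up to polylogarithmic factors.

**Keywords:** flow with losses; robust optimization; budgeted uncertainty; local search; network interdiction

## 1 Introduction

Flows with losses describe an evacuation in which only a fraction of the people entering a location get through it. Goerigk and Ndiaye [GN16] proposed a robust version of this model. A planner improves some nodes, an adversary makes up to $K$ nodes worse, and the evacuees are then routed optimally.

Their methods need to evaluate the worst case of a given plan, and for large $K$ this step takes most of the computation time of their exact algorithm. They therefore also evaluate plans by a local search that exchanges one bad node at a time. No guarantee is given for this search. In this paper, we ask how much can be gained from larger neighborhoods, and how much from any other method.

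We briefly review related work. Without capacities, taking logarithms turns the evaluation into shortest-path interdiction with delays [IW02]. Its continuous version is a linear program [FH77]. If interdicted arcs are deleted, the resulting distance is NP-hard to approximate within a factor below 2 [KBB+08], and within any constant under the Unique Games Conjecture [Lee17]. For length-bounded cuts and parameterized results, see [BEH+10, BFN+18]. These hardness results concern multiplicative errors in the distance, whereas a guarantee on the number of survivors requires an additive one. We are not aware of an earlier additive approximation scheme for general digraphs, or of a guarantee for exchange neighborhoods.

An error of order $1/\sqrt r$ is known for local search in geometric covering problems [MR10], where it is also tight [JM18]. There it comes from planar separators. Our networks are arbitrary, and we decompose the distance labels of two scenarios instead. The proof borrows truncation of potentials from discrete convex analysis [Mur03], shifting [Bak94], and necklace splitting [Alo87]. Our recursive algorithm follows the merge-and-reduce pattern going back to [BS80]. Our hardness proof amplifies a vertex cover reduction of the kind used in [KBB+08, BEH+10].

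**Contributions and overview.** Section 2 introduces the model, the parameter $\theta$ and the error of a scenario. In Section 3 we show that the largest error of a local optimum for $r$ exchanges is $K-r$ in general. Without capacities and for $r\le K/4$, it lies between $K/(16\sqrt r)$ and $24K/\sqrt r$. This is our main result. Section 4 gives evaluation algorithms for networks with capacities, together with a conditional lower bound that nearly matches for fixed $\theta$. Section 5 concludes. Two proofs are given in the appendices.

## 2 Flow with Losses and Its Worst Case

### 2.1 Model

Let $G=(V,A)$ be a digraph with $n$ nodes, $m$ arcs and capacities $u_a>0$. It has a source $s$ with supply $S>0$ and a sink $t$. No arc enters $s$ or leaves $t$. We write $V'=V\setminus\{s,t\}$.

Each node $i\in V'$ has factors $0\le\underline p_i\le\overline p_i$ and a possible improvement $\hat p_i\in[0,1-\overline p_i]$. A plan $z\in\{0,1\}^{V'}$ selects improvements subject to a budget. A *scenario* is a set $W\subseteq V'$ of at most $K\le|V'|$ bad nodes. The factor of node $i$ is $q_i=\underline p_i+\hat p_iz_i$ if $i\in W$, and $q_i=\overline p_i+\hat p_iz_i$ otherwise. For a fixed plan, let

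$$
\begin{aligned}
F(W)=\max\ & \sum_{(i,t)\in A}f_{it}\\
\text{s.t. }& \sum_{(s,i)\in A}f_{si}\le S\\
& q_j\sum_{(i,j)\in A}f_{ij}\ge\sum_{(j,i)\in A}f_{ji} &&\forall j\in V'\\
& 0\le f_a\le u_a &&\forall a\in A.
\end{aligned}
$$

The worst-case value is $WC(z)=\min_{|W|\le K}F(W)$. Problem RFLI of [GN16] is to maximize it over all plans.

Throughout, instances are *$\theta$-bounded* for a rational $\theta\in(0,1)$, which means $\underline p_i\ge\theta\overline p_i$ for all $i$. This inequality remains true after improvements are added. We also assume $F(\emptyset)>0$. An instance is *uncapacitated* if $u_a\ge S$ for all $a$.

No cycle increases flow. By flow decomposition (see [Way99]), some optimal flow is therefore a sum of at most $m$ flows along simple $s$–$t$ paths. Each such path visits a node at most once, so

$$\theta F(W)\le F(W\cup\{i\})\le F(W).\tag{1}$$

The *error* of a scenario $W$ is the number $\Delta$ with $F(W)=\theta^{-\Delta}WC(z)$. By (1), it lies in $[0,K]$, and some worst scenario has exactly $K$ nodes.

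### 2.2 Lengths and Floors

We represent an amount of flow $S\theta^x$ by the number $x$. Losses then become lengths, and capacities become lower bounds, which we call *floors*. This gives a network $H$ with $N\le 3n+m$ nodes.

- Each $i\in V'$ is replaced by two consecutive arcs. The first has length $\log_\theta(\overline p_i+\hat p_iz_i)$. The second is the *delay arc* $e_i$. Its length is $0$ if $i\notin W$, and
$$d_i=\log_\theta\frac{\underline p_i+\hat p_iz_i}{\overline p_i+\hat p_iz_i}\in[0,1]$$
if $i\in W$.
- Each $a\in A$ is replaced by two arcs of length zero through a new node $a$. This node has floor $b^0(a)=\max\{0,\log_\theta(u_a/S)\}$. All other floors are zero.

A node $i$ that has best-case factor zero, or that no flow can reach, has no effect. We omit its arcs and represent it by a delay arc with $d_i=0$ from $s$ to a dead end. Thus every node of $H$ is reachable from $s$, and each delay arc is the only arc entering its head. We write $\ell_W$ for the arc lengths in scenario $W$.

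Let $b$ be any vector of floors. A path starts at $s$ with value $b(s)$, and an arc $(u,v)$ changes the value $x$ to $\max\{x+\ell_W(u,v),b(v)\}$. The *label* $L(W,b)(v)$ is the smallest value with which $v$ can be reached. Dijkstra's algorithm computes all labels and a tree of paths attaining them. We use three properties.

**(L1)** $L(W,b)$ is the largest vector $\chi$ with $\chi(s)\le b(s)$ and
$$\chi(v)\le\max\{\chi(u)+\ell_W(u,v),\,b(v)\}\quad\text{for all arcs }(u,v).$$

**(L2)** $L(W,b)$ is at least $b$ and is nondecreasing in $W$ and $b$. Adding a constant to all floors adds it to all labels.

**(L3)** If $b\le b'\le L(W,b)$, then $L(W,b')=L(W,b)$.

The first two follow by induction along paths. The third holds because the raised floors do not change any value along the tree.

Set $\rho(W)=L(W,b^0)(t)$ and $\rho^*=\max_{|W|\le K}\rho(W)$. The best single path delivers $S\theta^{\rho(W)}$, so flow decomposition gives

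$$S\theta^{\rho(W)}\le F(W)\le mS\theta^{\rho(W)}.\tag{2}$$

Hence the error of $W$ is at most $\rho^*-\rho(W)+\log_{1/\theta}m$.

In an uncapacitated instance, all floors vanish and the whole supply can use a best path. Then $\rho(W)$ is the $s$–$t$ distance, and the error equals $\rho^*-\rho(W)$. We describe such instances by lengths and delays. A *link* of length $x$ is a connection through a new node whose factor is $\theta^x$ in every scenario. A *node with delay $d$* has factors $1$ and $\theta^d$.

Logarithms are only notation, as our algorithms can multiply and compare the underlying rational numbers. Running times are stated up to a factor polynomial in the encoding length.

## 3 Local Search

Let $1\le r\le K$, and let $X$ be a scenario with $|X|=K$. An *$r$-neighbor* of $X$ is a scenario $W$ with $|W|=K$ and $|W\setminus X|\le r$. We call $X$ *$r$-locally optimal* if no $r$-neighbor has a smaller value of $F$. The heuristic evaluation in [GN16, Section 4.3] uses $r=1$.

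### 3.1 Networks with Capacities

A bottleneck can hide all losses that occur before it. As a result, larger neighborhoods help very little in the worst case.

**Theorem 1.** *The largest error of an $r$-locally optimal scenario over all $\theta$-bounded instances is exactly $K-r$. It is attained on a path.*

*Proof.* Let $X$ be $r$-locally optimal, and let $Y$ be a worst scenario with $|Y|=K$. Some $r$-neighbor $W$ of $X$ contains at least $r$ nodes of $Y$. By (1),
$$F(X)\le F(W)\le F(W\cap Y)\le\theta^{-(K-r)}F(Y).$$

Conversely, take a path with $K$ nodes of delay $0$ followed by $K$ nodes of delay $1$. Let $S=\theta^{-r}$. The last arc has capacity $1$, and all others have capacity $S$. If $j$ nodes of the second kind are bad, the flow value is $\min\{1,\theta^{j-r}\}$. So the first $K$ nodes form an $r$-locally optimal scenario with error $K-r$. □

### 3.2 Networks without Capacities

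On $r+1$ parallel paths with unit delays, a local optimum can have error $\lfloor K/(r+1)\rfloor$. One might expect this to be the right order, but the error can be much larger.

In the following network, about $\sqrt r$ blocks must be attacked together. One bad node is wasted in each of them. Every exchange recovers only about $1/\sqrt r$ of a node, so $r$ exchanges do not pay for the waste.

**Theorem 2.** *For every $\theta$ and all $K\ge4r$, there is an acyclic, uncapacitated, $\theta$-bounded instance with an $r$-locally optimal scenario of error at least $K/(16\sqrt r)$.*

*Proof.* We double all lengths in this proof, so delays up to $2$ are allowed. Put
$$k=\lceil\sqrt{2r}\,\rceil,\qquad M=\Big\lfloor\frac{K}{k(k-1)}\Big\rfloor,\qquad g=(k-1)M-1,\qquad\alpha=\frac{g}{kM}.$$
We have $2\le k\le2\sqrt r$, and hence $M\ge1$. If $k=2$, then $M\ge2$. Thus $(k-1)M\ge2$ in all cases, and

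$$g\ge\frac{(k-1)M}{2}\ge\frac{K}{4k}\ge\frac{K}{8\sqrt r},\qquad 1-\alpha=\frac{M+1}{kM}\le\frac2k.\tag{3}$$

The network has lossless junctions $s=x_0,x_1,\dots,x_{2k-1}$. Block $j$ joins $x_{j-1}$ to $x_j$.

- Each of the $k-1$ *even blocks* is a path of $kM$ nodes with delay $\alpha$.
- Each of the $k$ *odd blocks* has nodes $v_1,\dots,v_{g+1}$ with delay $2$. Write $v_0$ and $v_{g+2}$ for its two junctions. For all $i<j$, a link of length $\max\{j-i-2,0\}$ leads from $v_i$ to $v_j$.
- For $1\le j\le 2k-2$, a *bypass* link of length $g$ leads from $x_{j-1}$ to $x_{j+1}$. It skips one odd and one even block.
- A final path of $K_0=K-k(k-1)M$ nodes with delay $2$ joins $x_{2k-1}$ to $t$.

An odd block without bad nodes can be crossed at length zero. If it has $c\ge1$ bad nodes, the path through all its good nodes has length at most $c-1$. If all its nodes are bad, a path visiting $c$ of them uses $c+1$ links. Its length is at least $g+2-2(c+1)+2c=g$.

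Let $X$ consist of the nodes with positive delay in the even blocks and the final path. Let $Y$ consist of those in the odd blocks and the final path. Both sets have $K$ elements. Under $X$, each even block costs $g$, whether it is crossed or bypassed. Under $Y$, each odd block costs at least $g$. Therefore
$$\rho(X)=(k-1)g+2K_0,\qquad\rho(Y)\ge kg+2K_0.$$
In the original units, $X$ has error at least $g/2\ge K/(16\sqrt r)$.

Now let $W$ arise from $X$ by exchanging $j\le r$ nodes. Suppose some odd block has no bad node. There is an even number of blocks on either side of it, so we can cross this block and bypass all others. This gives $\rho(W)\le\rho(X)$.

Otherwise, every odd block has a bad node, and we use no bypass. The odd blocks contribute at most $j-k$ in total. Each node removed from $X$ shortens the rest of the route by at least $\alpha$. By (3),
$$\rho(W)\le\rho(X)+(1-\alpha)j-k\le\rho(X)+2r/k-k\le\rho(X).$$
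Hence $X$ is $r$-locally optimal. □

No uncapacitated network is worse than this one by more than a constant factor. The proof is in Appendix A.

**Theorem 3.** *In an uncapacitated, $\theta$-bounded instance, let $X$ be a scenario with $|X|=K$ and error greater than $24K/\sqrt r$. Then $X$ has an $r$-neighbor $W$ with $\rho(W)\ge\rho(X)+1$. In particular, every $r$-locally optimal scenario has error at most $24K/\sqrt r$.*

The proof applies to every network with nonnegative lengths, zero floors and delays at most $1$, provided all nodes are reachable and each delay arc is the only arc entering its head. The last condition can be met by subdividing arcs.

Take $r=\lceil576/\varepsilon^2\rceil$ and accept only moves that increase $\rho$ by at least $1$. There are at most $K$ such moves. If $K<r$, enumerate all scenarios instead. This gives the following.

**Corollary 4.** *Consider a digraph with nonnegative lengths, in which an adversary may choose $K$ arcs and lengthen each by its given delay in $[0,1]$. For $\varepsilon\in(0,1]$, a choice whose $s$–$t$ distance is within $\varepsilon K$ of the maximum can be found in time $n^{O(1/\varepsilon^2)}$.*

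### 3.3 Effect on Scenario Generation

Algorithm 1 of [GN16] alternates between solving RFLI over a list of scenarios and evaluating the resulting plan. Suppose the evaluation has error at most $\Delta$. We stop when the value of the scenario found is at least the optimal value over the list. The latter is an upper bound on the optimum of RFLI. So the final plan has at least $\theta^\Delta$ times the optimal worst-case value.

This loss can occur. Take a network from Theorem 1 or 2, with local optimum $X$ of error $\Delta$. Add a second route that delivers slightly less than $F(X)$ in every scenario. Put a gate node with $\underline p=\overline p=0$ and $\hat p=1$ in front of each alternative, and let the budget allow one improvement.

If the local search returns $X$ whenever the first gate is open, the method stops with that gate open. The value of this plan is $\theta^\Delta F(X)$, while the other plan achieves almost $F(X)$.

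## 4 Evaluation Algorithms

### 4.1 Approximate Labels

There can be about $n^K$ scenarios, but their label vectors can be approximated by a much shorter list.

**Lemma 5.** *Let $b$ be a floor vector, and let $k\ge0$ and $\sigma\ge1$ be integers. There is a list of at most $(N^2+1)^{k/\sigma}$ vectors $\mu\ge b$, computable in polynomial time per vector, such that every $W$ with $|W|\le k$ satisfies*
$$\mu\le L(W,b)\le\mu+3\sigma$$
*for some $\mu$ in the list.*

*Proof.* A *correction* of a floor vector $b'$ works as follows. Compute $\mu=L(\emptyset,b')$ and its tree, breaking ties by a fixed rule. Choose a tree path from some node $u$ to some node $v$. At every node $w\ne u$ of this path, raise the floor to $\mu(w)+2\sigma$. There are at most $N^2$ choices. The list consists of all vectors $L(\emptyset,b')$, where $b'$ arises from $b$ by at most $k/\sigma$ corrections.

Fix $W$ and let $\lambda=L(W,b)$. We choose corrections that maintain $b\le b'\le\lambda$. By (L2) and (L3), the difference $\eta=\lambda-\mu$ is then nonnegative, and $\eta(s)=0$. On a tree arc $(u,v)$,
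$$\mu(v)=\max\{\mu(u)+\ell_\emptyset(u,v),b'(v)\},\qquad\lambda(v)\le\max\{\lambda(u)+\ell_W(u,v),b'(v)\}.$$
So $\eta$ increases along a tree arc only if it is a delay arc of $W$, and then by at most $1$.

Suppose $\eta>3\sigma$ at some node. On the tree path to it, let $v$ be the first node with $\eta(v)>3\sigma$. Let $u$ be the last earlier node with $\eta(u)\le2\sigma$. The nodes after $u$, up to and including $v$, satisfy $2\sigma<\eta\le3\sigma+1$. More than $\sigma$ of them are heads of delay arcs of $W$.

Correcting this path preserves $b'\le\lambda$. It leaves $\eta\le\sigma+1\le2\sigma$ at the raised nodes. Since $\mu$ never decreases, these nodes are never raised again. Hence $\eta\le3\sigma$ holds everywhere after at most $k/\sigma$ corrections. □

### 4.2 Local Search on Modified Networks

Approximate labels tell us which capacities to treat as bottlenecks. This lets us avoid the obstacle of Theorem 1, at the price of the factor $m$ in (2).

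**Theorem 6.** *For every $\theta$-bounded instance and $\varepsilon\in(0,1]$, a scenario $W$ with $F(W)\le m\,\theta^{-\varepsilon K}WC(z)$ can be found in time $n^{O(1/\varepsilon^2)}$.*

*Proof.* If $\varepsilon K<6$, enumerate all scenarios. Otherwise, apply Lemma 5 to $b^0$, $k=K$ and $\sigma=\lfloor\varepsilon K/6\rfloor$. The list has $n^{O(1/\varepsilon)}$ vectors.

For each listed $\mu$, let $Q=\{a\in A:\mu(a)=b^0(a)\}$. For every $a\in Q$, replace the arc of $H$ entering node $a$ by an arc $(s,a)$ of length $b^0(a)$. Then set all floors to zero. Let $\rho_\mu(W)$ be the $s$–$t$ distance in this network. We have $\rho_\mu(W)\le\rho(W)$ for every $W$, since a best path of $H$ can be entered at its last node in $Q$, if it has one.

Let $Y$ attain $\rho^*$, and let $\mu$ be a listed vector that approximates $\lambda=L(Y,b^0)$. A node $a\in A\setminus Q$ has $\lambda(a)\ge\mu(a)>b^0(a)$, and nodes outside $A$ have floor zero. By (L1), every unchanged arc therefore satisfies $\lambda(v)\le\lambda(u)+\ell_Y(u,v)$. For $a\in Q$, we have $\lambda(a)\le b^0(a)+3\sigma$. A path uses at most one new arc, so
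$$\rho_\mu(Y)\ge\rho^*-3\sigma\ge\rho^*-\varepsilon K/2.$$

Apply Corollary 4 with $\varepsilon/2$ to every modified network, and return the scenario with the largest $\rho$. It satisfies $\rho(W)\ge\rho^*-\varepsilon K$, and (2) completes the proof. □

### 4.3 A Recursive Algorithm

By Theorem 2, a local search needs neighborhoods with about $(K/\Delta)^2$ exchanges to guarantee error $\Delta$ when $\sqrt K\ll\Delta\ll K$. We now give an algorithm whose exponent is linear in $K/\Delta$, up to logarithmic factors. It builds a scenario from two halves, using the labels of the first half as floors for the second.

**Lemma 7.** *For all $W_1$, $W_2$ and $b$,*
$$L(W_1\cup W_2,b)\ge L(W_2,L(W_1,b)).$$
*Conversely, every $W$ with $|W|\le k_1+k_2$ has a partition into $W_1,W_2$ with $|W_i|\le k_i$ and*
$$L(W_2,L(W_1,b))\ge L(W,b)-1.$$

*Proof.* Write $b_1=L(W_1,b)$. By (L3) and (L2), $L(W_1\cup W_2,b)=L(W_1\cup W_2,b_1)\ge L(W_2,b_1)$.

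For the converse, let $\lambda=L(W,b)$. Sort the nodes $i\in W$ by the label at the tail of $e_i$. Put the first $\min\{k_1,|W|\}$ into $W_1$ and the others into $W_2$. Choose $x$ such that these labels are at most $x$ for $W_1$ and at least $x$ for $W_2$.

The vector $\min\{\lambda,x\}$ satisfies the inequalities (L1) for $(W_1,b)$, because it already equals $x$ at the tails of the delay arcs of $W_2$. Hence $b_1\ge\min\{\lambda,x\}$.

Now let $\chi=\max\{\min\{\lambda,x\},\lambda-1\}$. It is a nondecreasing, 1-Lipschitz function of $\lambda$, and $\chi\le\lambda$. So it satisfies (L1) for $(W_2,b_1)$ at $s$ and on all arcs other than the delay arcs of $W_1$. At the head $v$ of such a delay arc, $\lambda(v)\le\max\{x+1,b(v)\}$. Then $\chi(v)=\min\{\lambda(v),x\}$ or $\chi(v)\le b(v)$, and in both cases $\chi(v)\le b_1(v)$. Thus $L(W_2,b_1)\ge\chi\ge\lambda-1$. □

After combining two halves, we discard scenarios whose labels are close to those of a scenario already kept. This is Algorithm 1.

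**Algorithm 1** (Representative scenarios $\mathrm{Rep}_j(b,k)$)

1. If $j=0$, return all sets of at most $k$ nodes of $V'$.
2. Form the candidates $W_1\cup W_2$ for all $W_1\in\mathrm{Rep}_{j-1}(b,\lceil k/2\rceil)$ and all $W_2\in\mathrm{Rep}_{j-1}(L(W_1,b),\lfloor k/2\rfloor)$.
3. Scan the candidates. Keep $W$ if $L(W,b)$ differs by more than $3\cdot2^{j-1}$ in the maximum norm from the label vector of every candidate kept so far.
4. Return the kept candidates.

**Theorem 8.** *Let $1\le\Delta\le K$. For a $\theta$-bounded instance, a scenario with $\rho(W)\ge\rho^*-\Delta$ can be found in time*
$$n^{O((K/\Delta)\log^2(2\Delta))}.$$
*Its error is at most $\Delta$ without capacities, and at most $\Delta+\log_{1/\theta}m$ with capacities. For fixed $\theta$, error at most $\Delta$ can be reached with capacities in time $2^{O((K/\Delta)\log^3n)}$.*

*Proof.* Put $E_j=j2^{j+1}$. We claim that for every $W$ with $|W|\le k$, some $W'\in\mathrm{Rep}_j(b,k)$ has $L(W',b)\ge L(W,b)-E_j$. This is clear for $j=0$.

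For $j\ge1$, split $W$ by Lemma 7. By induction, the first recursive call returns some $W_1'$ with $b':=L(W_1',b)\ge L(W_1,b)-E_{j-1}$. The call with floors $b'$ returns some $W_2'$ with $L(W_2',b')\ge L(W_2,b')-E_{j-1}$. By Lemma 7 and (L2),
$$L(W_1'\cup W_2',b)\ge L(W_2',b')\ge L(W,b)-1-2E_{j-1}.$$
Step 3 loses at most $3\cdot2^{j-1}$ more. The claim follows from $2E_{j-1}+1+3\cdot2^{j-1}\le E_j$.

Let $\tau\ge0$ be the largest integer with $E_\tau\le\Delta$. We return the member of $\mathrm{Rep}_\tau(b^0,K)$ with the largest $\rho$. Since $\tau\le\log_2\Delta$ and $(\tau+1)2^{\tau+2}>\Delta$,
$$\kappa:=\lceil K/2^\tau\rceil=O((K/\Delta)\log(2\Delta)).$$

A call with index $j$ has $k\le\kappa2^j$. For $j\ge1$, apply Lemma 5 with $\sigma=2^{j-1}$. Two kept candidates cannot be approximated by the same listed vector. So each call returns at most $R=(N^2+1)^{2\kappa}$ sets, and this also holds for $j=0$. Each call makes at most $R+1$ recursive calls. The total time is $R^{O(\tau+1)}$, as stated.

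The error bounds follow from Section 2.2. For the last statement, run the algorithm with $\Delta/2$ if $\Delta\ge2+2\log_{1/\theta}m$. Otherwise $K=O((K/\Delta)\log n)$, and we enumerate all scenarios. □

### 4.4 A Lower Bound for All Algorithms

We use the Exponential Time Hypothesis (ETH) in the form that 3-SAT with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ [IPZ01].

Unless P = NP, the error $\varepsilon K$ in Corollary 4 cannot be reduced to $K^{1-\varepsilon}$ in polynomial time. Under ETH, only polylogarithmic factors can be saved in the exponent of Theorem 8. Both statements follow from the next theorem, which is proved in Appendix B.

**Theorem 9.** *Fix $\theta\in(0,1)$, $\alpha\in[0,1)$ and $\beta\ge1$, and let $\Delta=\beta K^\alpha$. It is NP-hard to compute a number between $WC(z)$ and $\theta^{-\Delta}WC(z)$, even for acyclic, uncapacitated, $\theta$-bounded instances. Under ETH, this cannot be done in time $2^{O(x/\log^C(2+x))}$, where $x=K/\Delta$ and $C$ is an absolute constant.*

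## 5 Conclusion

We determined how far the local search evaluation of [GN16] can be improved by larger neighborhoods on $\theta$-bounded instances. Its worst error is $K-r$ with capacities, and $\Theta(K/\sqrt r)$ without them for $r\le K/4$. For fixed $\theta$, a recursive method achieves a trade-off between time and error whose exponent is optimal under ETH, up to polylogarithmic factors.

These results concern worst local optima, and the constants are not optimized. In particular, Theorem 3 beats the trivial bound only for $r>576$. It remains open whether the factor $m$ in Theorem 6 can be removed, which matters most when $\theta$ is close to $1$. It is also open whether time $n^{O(1/\varepsilon)}$ suffices in Corollary 4.

## A Proof of Theorem 3

We use the necklace splitting theorem [Alo87]. Suppose a sequence of beads has $c$ colors, and the number of beads of each color is divisible by $k$. Then at most $c(k-1)$ cuts suffice to distribute the pieces among $k$ parts, each containing a $1/k$ share of every color.

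Let $Y$ be a worst scenario with $|Y|=K$, and let $D=\rho(Y)-\rho(X)>24K/\sqrt r$. Since $D\le K$, we have
$$h:=\sqrt r/6>4.$$

**Step 1: Strips.** Let $\varphi$ and $\psi$ be the distances from $s$ under $X$ and $Y$. Regard each arc of $H$ as a segment over which its length is spread uniformly. Extend $\varphi$ and $\psi$ affinely to these segments.

Along any part of an arc, $\varphi$ grows by at most its length under $X$, and $\psi$ by at most its length under $Y$. Since $e_i$ is the only arc entering its head, we also know the following.

- For $i\in X\setminus Y$, $\psi$ is constant on $e_i$ and $\varphi$ grows by $d_i$.
- For $i\in Y\setminus X$, $\varphi$ is constant on $e_i$ and $\psi$ grows by $d_i$.

Put $\delta=\psi-\varphi$, so that $\delta(s)=0$ and $\delta(t)=D$. For an offset $\omega\in[0,h)$ and $j\in\mathbb Z$, *strip $j$* is the set of points with
$$\omega+jh\le\delta<\omega+(j+1)h.$$

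An arc $e_i$ with $i\in X\triangle Y$ meets at most two strips. For uniformly random $\omega$, it meets two with probability at most $1/h$. Fix $\omega$ so that the number $Z$ of these arcs meeting two strips is at most $2K/h$.

Call strip $j$ *inner* if $[\omega+jh,\omega+(j+1)h]\subseteq[0,D]$. The number $J$ of inner strips is at least $D/h-2$.

For a finite set $T$ of strips, define the continuous function
$$\chi_T=\varphi+\sum_{j\in T}\min\{\max\{\delta-\omega-jh,0\},h\}.$$
On each strip in $T$, the difference $\chi_T-\psi$ is constant. On each other strip, $\chi_T-\varphi$ is constant. Moreover,

$$\chi_T(t)-\chi_T(s)\ge\rho(X)+h\cdot|\{j\in T: j\text{ is inner}\}|.\tag{4}$$

**Step 2: Choosing the exchange.** Give each strip the following beads:

- one *gain bead*, if the strip is inner;
- one *add bead* for each $i\in Y\setminus X$ such that $e_i$ meets the strip;
- one *drop bead* for each $i\in X\setminus Y$ such that $e_i$ lies entirely in the strip.

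The *height* of an add or drop bead is the value of $\varphi$ at the tail of its arc. List the beads strip by strip. Within a strip, put the gain bead first and the other beads in order of nondecreasing height.

Let $n_+$ and $n_-$ be the numbers of add and drop beads. Since $|X|=|Y|$, we have $n_+-n_-=Z$. Also $n_+\le K+Z\le3K/2$. Put
$$k=\Big\lceil\frac{3K}{2r}\Big\rceil\le\frac{5K}{2r}.$$
Discard fewer than $k$ gain beads and fewer than $k$ drop beads, and append fewer than $k$ dummy add beads, so that all three counts are divisible by $k$.

Necklace splitting gives at most $3k-2$ pieces. Hence one of the $k$ parts consists of at most two pieces. Call its beads *selected*. They include $\lfloor J/k\rfloor$ gain beads.

Obtain $W'$ from $X$ by removing the nodes with a selected drop bead and adding the nodes with a selected add bead. Then

$$|W'\setminus X|\le\lceil n_+/k\rceil\le r,\qquad |W'|\le K+Z/k+2.\tag{5}$$

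**Step 3: Partly selected strips.** Call a strip *mixed* if it has both selected and unselected beads, ignoring discarded ones. The selection changes at no more than four places in the list, so there are at most four mixed strips.

Let $T$ consist of the strips that have a selected bead and are not mixed. It contains at least $\lfloor J/k\rfloor-4$ inner strips. Write $\chi=\chi_T$.

On a mixed strip, $\chi-\varphi$ is constant. Define the *level* of an add or drop bead of this strip as its height plus that constant. If two adjacent add or drop beads of a mixed strip differ in selection, call the level of the first one *critical*. There are at most four critical levels.

For every critical level $c$, remove $[c,c+1]$ from the interval $(\chi(s),\chi(t))$. At most five open intervals remain. Their total length is at least $\chi(t)-\chi(s)-4$.

Fix one such interval $I=(x,y)$. No critical level lies in $(x-1,y)$. So in each mixed strip, the beads with level in $(x-1,y)$ are either all selected or all unselected. Let $T_I$ consist of $T$ and the mixed strips that have a selected bead with level in $(x-1,y)$. Then

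$$\chi\le\chi_{T_I}\le\chi+4h.\tag{6}$$

*Claim. Along any part of an arc on which $\chi\in I$, the function $\chi_{T_I}$ grows by at most the length of that part under $W'$.*

It suffices to consider a part lying in one strip $j$. There, $\chi_{T_I}$ changes like $\varphi$ or like $\psi$. Unless the arc is $e_i$ with $i\in(X\triangle Y)\setminus W'$, its length under $W'$ is at least its lengths under $X$ and under $Y$, and the claim holds.

So let the arc be $e_i$ with $i\in(X\triangle Y)\setminus W'$. Then $i$ has a bead in strip $j$. If the strip is mixed, $\chi$ exceeds the level of this bead by an amount in $[0,1]$ on the part considered. The level then lies in $(x-1,y)$. There are two cases.

- If $i\in X\setminus Y$, its drop bead is selected, so $j\in T_I$. Thus $\chi_{T_I}$ changes like $\psi$, which is constant on $e_i$.
- If $i\in Y\setminus X$, its add bead is unselected, so $j\notin T_I$. Thus $\chi_{T_I}$ changes like $\varphi$, which is constant on $e_i$.

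This proves the claim.

**Step 4: The gain.** Take any $s$–$t$ path. By continuity, for each remaining interval $I=(x,y)$ it has a subpath on which $\chi$ runs from $x$ to $y$ and stays in $I$ in between. These subpaths have disjoint interiors. By the claim and (6), the subpath for $I$ has length at least $y-x-4h$ under $W'$. Summing and using (4), we get

$$
\begin{aligned}
\rho(W')&\ge\chi(t)-\chi(s)-4-20h\\
&\ge\rho(X)+h(\lfloor J/k\rfloor-4)-4-20h\\
&\ge\rho(X)+D/k-27h-4.
\end{aligned}
$$

If $|W'|>K$, delete arbitrary nodes until $K$ remain. Each deletion lowers $\rho$ by at most $1$. If $|W'|<K$, fill it up with nodes of $X$. By (5), the result is an $r$-neighbor $W$ of $X$ with
$$\rho(W)-\rho(X)\ge\frac{D-Z}{k}-27h-6.$$
Finally, $Z\le12K/\sqrt r$ gives
$$\frac{D-Z}{k}>\frac{12K}{\sqrt r}\cdot\frac{2r}{5K}=28.8\,h.$$
Therefore $\rho(W)-\rho(X)>1.8h-6>1$. □

## B Proof of Theorem 9

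We use the following consequence of the PCP theorem with quasi-linear length [Din07] and the reductions of [PY91]. There are constants $\gamma>0$, $C_0$ and an integer $g\ge2$ with this property. A 3-SAT formula with $\nu$ clauses can be transformed in polynomial time into a graph with $O(\nu\log^{C_0}\nu)$ vertices and maximum degree less than $g$, together with a positive integer $k$ not exceeding the number of vertices, such that:

- if the formula is satisfiable, the graph has a vertex cover of size $k$;
- otherwise, every vertex cover has size greater than $(1+\gamma)k$.

Choose a rational $\eta\in(0,1)$ with $\eta^{g-1}\ge\theta$. In this proof, one unit of length stands for the factor $\eta$. Delays of $g-1$ units then give a $\theta$-bounded instance.

Greedily compute a proper coloring $c$ of the graph with colors $1,\dots,g$. We build an acyclic gadget with a lossless entrance and exit, and one node of delay $g-1$ for each vertex. It has the following links:

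- from the entrance to each vertex $v$, of length $c(v)-1$;
- from each vertex $v$ to the exit, of length $g-c(v)$;
- from $u$ to $v$ for each edge $uv$ with $c(u)<c(v)$, of length $c(v)-c(u)-1$;
- from the entrance to the exit, of length $g-1$.

The links of a path through $j\ge1$ vertices have total length $g-j\ge0$. If the bad vertices form a cover, every path with $j\ge2$ meets one of them. The distance through the gadget is then $g-1$. If they do not form a cover, an uncovered edge gives distance at most $g-2$.

Connect $M$ copies in series. Set $K=kM$, and let the supply and all capacities be $1$. No node is improved.

If the formula is satisfiable, the adversary can cover every copy, so $WC(z)=\eta^{(g-1)M}$. Otherwise, at most $M/(1+\gamma)$ copies can be covered, so
$$WC(z)\ge\theta^{-aM}\,\eta^{(g-1)M},\qquad\text{where } a=\frac{\gamma}{1+\gamma}\log_\theta\eta\in(0,1).$$

Choose an integer $M$ that is at least $(2\beta k^\alpha/a)^{1/(1-\alpha)}$ and at most a constant times this value. The instance has polynomial size, and
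$$\Delta=\beta(kM)^\alpha\le aM/2.$$
An estimate between $WC(z)$ and $\theta^{-\Delta}WC(z)$ therefore decides satisfiability. This proves NP-hardness.

Finally,
$$x=\frac K\Delta=\frac{(kM)^{1-\alpha}}{\beta}=O(k)=O(\nu\log^{C_0}\nu).$$
With $C=C_0+1$, running time $2^{O(x/\log^C(2+x))}$ would decide 3-SAT in time $2^{O(\nu/\log\nu)}$, contradicting ETH. □
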